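# The many-body order of the persistence weighted Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence weighted Gaussian kernel (PWGK) turns the persistence diagram of an atomic configuration into a vector, and has been used to tell a glass from a liquid. The classical descriptors for this task are correlation functions of a few atoms. This paper determines how accurately the correlation functions of order at most $K$ fix the PWGK vector per unit volume. In $\mathbb R^3$ with $\mathbb Z/2$ coefficients, the worst-case error has exact order $K^{-1}$ for components and cavities, but $K^{-1/3}$ for rings. In $\mathbb R^d$, the exponent is $1/d$ in every degree $1\le q\le d-2$ and over every field. The extremal materials hide error-correcting codes in the linking of small rings. As an application, we find how many atoms must be inspected to estimate the vector.

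## 1 Introduction

Persistence diagrams are now a common way to describe disordered materials. Kusano, Fukumizu and Hiraoka [KFH16] introduced the *persistence weighted Gaussian kernel* (PWGK), which maps a diagram to a vector in a Hilbert space. They used the vectors of ring diagrams to locate the liquid–glass transition of $\mathrm{SiO}_2$. The classical descriptors of such a material are correlation functions: the radial distribution involves two atoms, bond angles three, and torsion angles four. The usual argument for persistence diagrams is that they put no limit on the number of atoms involved [NHHEN15].

The kernel supplies a distance between materials, so it lets us make this argument quantitative.

> If two materials have the same correlation functions up to order $K$, how far apart can their PWGK vectors be, per unit volume?

There are two reasons to expect fast decay in $K$. First, the vector is a sum of smooth functions over a kind of spectrum, and sums of analytic functions over the spectrum of a tight-binding Hamiltonian have exponentially accurate $K$-body approximations [TCO21]. Second, disjoint features with more than $K$ atoms each have density $O(1/K)$.

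A much slower approximation is always available. Cutting $\mathbb R^d$ into cubes of $K$ atoms and treating them separately gives an error of order $K^{-1/d}$, the ratio of surface to volume. This looks wasteful, because correlation functions describe $K$ atoms in arbitrary positions.

We show that for rings it cannot be improved. The results are as follows. (i) In degrees $1\le q\le d-2$, the worst-case error has exact order $K^{-1/d}$ in positive characteristic, and it is $K^{-1/d-o(1)}$ in characteristic zero. (ii) In degrees $0$ and $d-1$, it has exact order $K^{-1}$. In $\mathbb R^3$, the number of rings at each radius is also determined to within $O(K^{-1})$, so the slow rate comes from the pairing of births with deaths. (iii) In the degrees of (i) and in positive characteristic, inspecting $\Theta(\varepsilon^{-d})$ unit cells is necessary and sufficient to estimate the vector to accuracy $\varepsilon$.

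The lower bound in (i) does not use long rings. A persistent Betti number can be made equal to the rank of a matrix of linking numbers between rings of bounded size. In a box of side $m$, we wire this matrix so that its rank can change by about $m^{d-1}$ while no set of up to $cm^d$ entries reveals the change.

Several earlier works are relevant. The closest is [HST18], which constructs the persistence diagram per unit volume of a stationary point process. The upper bound $K^{-1/d}$ follows readily from its estimates, and we know of no earlier lower bound on the rate. Atomic environments that low-order correlations fail to distinguish appear in [PWB+20], and percolation under $K$-wise independence is studied in [BGP12]. Local estimation of topology is treated in [CRT05] for components, by a counting argument that we reuse, and in [El10] for real Betti numbers. Matrix rank is encoded in homology in [EP14, KM26], for the study of running times. Our proofs also borrow secret sharing with algebraic geometry codes [CC06], the conversion of path sums into matrices [Va79], the polynomial method and its dual form [NS94, BIVW16], and multilevel sampling [Gi08].

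Section 2 fixes the setting. Section 3 states the results and the two constructions behind them, and Section 4 compares the PWGK with other descriptors. The proofs are in the Supplementary Material.

## 2 Background

Throughout, $d\ge3$ and homology has coefficients in a field $\mathbb F$. We write $[m]=\{1,\dots,m\}$ and $\Lambda_N=[0,N)^d$.

### 2.1 Persistence diagram and the PWGK

For $Y\subset\mathbb R^d$, let $Y_r$ be the union of the closed $r$-balls centered in $Y$. For finite $Y$, let $D_q(Y)$ be the multiset of birth–death pairs $x=(b,e)$, $b<e$, of the reduced homology of $(Y_r)_{r\ge 0}$ in degree $q$. These pairs are called *generators*, and we set $D_q(\emptyset)=\emptyset$. For $r\le s$, the *persistent Betti number* is
$$
\beta_q^{r,s}(Y)=\operatorname{rank}\bigl(\tilde H_q(Y_r)\to\tilde H_q(Y_s)\bigr)=\#\{(b,e)\in D_q(Y)\mid b\le r,\ s<e\}.
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_G(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. The PWGK vector of [KFH16] is
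$$
E_q(Y)=\sum_{x\in D_q(Y)}\varphi(x),\qquad \varphi(b,e)=\arctan\bigl(C_0(e-b)^p\bigr)\,k_G\bigl(\cdot,(b,e)\bigr).
$$
We fix any $\sigma,C_0>0$ and $p>1$. This includes the range $p>d+1$ of their stability theorem.

### 2.2 Atomic configurations

An *$R$-configuration* is a set $X\subset\mathbb R^d$ that meets every closed ball of radius $R$ and whose points, called *atoms*, are at distance at least $1$ from each other. A *material* is a stationary point process $\mathcal X$ whose realizations are $R$-configurations.

For a stationary point process with all local moments finite, the limit
$$
\hat\beta_q^{r,s}(\mathcal X)=\lim_{N\to\infty}N^{-d}\,\mathbb E\,\beta_q^{r,s}(\mathcal X\cap\Lambda_N)
$$
exists [HST18, Theorem 1.11]. By Lemmas A.1 and A.2 and dominated convergence, every material therefore has a vector
$$
\hat E_q(\mathcal X)=\lim_{N\to\infty}N^{-d}\,\mathbb E\,E_q(\mathcal X\cap\Lambda_N)\in\mathcal H .
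$$

The letters $c,C$ denote positive constants that may depend on $d$, $R$, $\mathbb F$ and the kernel parameters.

### 2.3 Correlation functions

A *$K$-body function* of a finite set $Y$ is a function of the form
$$
F(Y)=\sum_{S\subset Y,\ |S|\le K}v(S),
$$
where $v$ is bounded and measurable, with values in $\mathbb R$ or $\mathcal H$. We impose no symmetry and no cutoff radius on $v$.

Two materials are *$K$-equivalent* if their correlation functions, that is, their factorial moment measures, agree up to order $K$. Every $K$-body function of a bounded window then has the same mean in both. Define
$$
\Delta_q(K)=\sup\bigl\{\|\hat E_q(\mathcal X)-\hat E_q(\mathcal Y)\|\ \bigm|\ \mathcal X,\mathcal Y\text{ are $K$-equivalent materials}\bigr\},
$$
$$
e_q(K)=\limsup_{N\to\infty}\ \inf_F\ \sup_X\ N^{-d}\,\|E_q(X\cap\Lambda_N)-F(X\cap\Lambda_N)\|,
$$
where $F$ ranges over $K$-body functions and $X$ over $R$-configurations. The first quantity is the subject of our question, and the second is the error of the best $K$-body approximation. Taking expectations gives $\Delta_q(K)\le2e_q(K)$.

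## 3 Many-body order of the PWGK

### 3.1 Sharp rates

**Theorem 3.1.** *There is $R_0$, depending only on $d$ and the characteristic of $\mathbb F$, such that the following hold for $R\ge R_0$ and all $K\ge1$.*

*(a) If $q=0$ or $q=d-1$, then*
$$cK^{-1}\le\Delta_q(K)\le2e_q(K)\le CK^{-1}.$$

*(b) If $1\le q\le d-2$ and $\mathbb F$ has positive characteristic, then*
$$cK^{-1/d}\le\Delta_q(K)\le2e_q(K)\le CK^{-1/d}.$$

*(c) If $1\le q\le d-2$ and $\mathbb F$ has characteristic zero, then for every $\eta>0$ there is $c_\eta>0$ with*
$$c_\eta K^{-1/d-\eta}\le\Delta_q(K)\le2e_q(K)\le CK^{-1/d}.$$

*The lower bounds are attained by ergodic materials. The upper bounds hold for every $R$.*

The glass experiment of [KFH16] uses $d=3$, $q=1$ and software that computes over $\mathbb Z/2$, which is case (b). The exponents do not depend on $C_0$, $p$ or $\sigma$. In particular, discounting short generators more strongly does not improve the rate.

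### 3.2 Rings and local matrices

The lower bounds in (b) and (c) come from two constructions. Fix an integer $\nu\ge1$ and a finite set $\Sigma\subset\mathbb Z$ containing $0$. An *index* is an element of $\mathbb Z^d\times[\nu]$, and its first component is its *site*. Two indices are *neighbors* if their sites are at $\ell^\infty$-distance at most $1$.

A *local matrix* is a matrix $T$ on these indices, with entries in $\Sigma$, such that $T_{ij}=0$ unless $i$ and $j$ are neighbors. Let $T_N$ be its submatrix on the sites in $\Lambda_N$. Ranks are taken over $\mathbb F$.

The first construction realizes every local matrix by atoms.

**Proposition 3.2.** *Let $1\le q\le d-2$. There are an integer $h$ and numbers $r<s\le R_0$, depending only on $d,q,\nu,\Sigma$, and a map from local matrices $T$ to $R_0$-configurations $X(T)\subset\mathbb Z^d$, with these properties.*

1. *Shifting $T$ by $z\in\mathbb Z^d$ shifts $X(T)$ by $hz$.*
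2. *Whether a given point belongs to $X(T)$ depends only on a fixed set of at most $C$ entries of $T$.*
3. *For all integers $N\ge1$, $\ \bigl|\beta_q^{r,s}(X(T)\cap\Lambda_{hN})-\operatorname{rank}T_N\bigr|\le CN^{d-1}$.*

The second construction hides the rank.

**Proposition 3.3.** *There are $\nu$ and $\Sigma$, depending only on the characteristic of $\mathbb F$, for which the following hold.*

*(a) In positive characteristic, for every $m$ in an unbounded geometric progression, there are random local matrices $T^0,T^1$ supported on a common box of at most $Cm^d$ sites. Any set of at most $cm^d$ entries has the same joint law in both. Their ranks are nonrandom and differ by at least $cm^{d-1}$.*

*(b) In characteristic zero, for every $\eta>0$, there are such matrices on at most $Cm^{d+\eta}$ sites, with equal joint laws on any set of at most $cm^{d-\eta}$ entries, whose expected ranks differ by at least $cm^{d-1-\eta}$. Here the progression and $c,C$ depend on $\eta$.*

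### 3.3 Computation from partial observations

The random Fourier features in [KFH16] reduce the cost of the kernel once the diagram is known. Our construction determines how much of a sample must be read in the first place. A *query* returns the atoms in one cell $z+[0,1)^d$ with $z\in\mathbb Z^d$. Algorithms may be randomized and adaptive.

**Theorem 3.4.** *In the setting of Theorem 3.1(b), let $\varepsilon$ be small and let $N$ be sufficiently large in terms of $\varepsilon$. Consider the task of estimating $N^{-d}E_q(X\cap\Lambda_N)$ to within $\varepsilon$, with probability at least $2/3$, for every $R$-configuration $X$. It can be done with $C\varepsilon^{-d}$ queries, and it cannot be done with $c\varepsilon^{-d}$ queries.*

## 4 Comparison with other descriptors

### 4.1 Betti curves

The Betti curve $r\mapsto\beta_1^{r,r}$ counts the rings at each radius, but forgets which birth belongs to which death.

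**Proposition 4.1.** *If $\mathcal X$ and $\mathcal Y$ are $K$-equivalent materials in $\mathbb R^3$, then*
$$\sup_{q,r}\ |\hat\beta_q^{r,r}(\mathcal X)-\hat\beta_q^{r,r}(\mathcal Y)|\le C/K .$$

Thus, in $\mathbb R^3$ over $\mathbb Z/2$, correlations of order $O(\varepsilon^{-1})$ determine all Betti curves and the vectors $\hat E_0,\hat E_2$ to accuracy $\varepsilon$. The vector $\hat E_1$ requires order $\varepsilon^{-3}$.

### 4.2 The persistence scale space kernel

The proofs use the kernel only through Lemmas A.1 and A.3. The feature map of the scale space kernel [RHBK15] is smooth, vanishes on the diagonal, and sends distinct generators to linearly independent vectors. Hence Lemma A.3 holds for it, and Lemma A.1 holds with the extra term $\int_0^{R_1}\beta_q^{r,r}\,\partial_2\varphi(r,r)\,dr$. Our bounds on persistent Betti numbers include the case $r=s$, so Theorems 3.1 and 3.4 hold for that kernel too.

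## 5 Conclusion

We have determined the worst-case rate at which correlation functions fix the PWGK vector of a material. For components and cavities, it pays to follow the shape of each feature. For rings, nothing does essentially better than cutting the sample into cubes.

The extremal materials are artificial and need a large fixed $R$, so the theorems make no claim about the rate for equilibrium silica. In characteristic zero we have found the exponent, but not the order up to constants.

---

# Supplementary Material

Section A reduces the PWGK to persistent Betti numbers, and Section B proves the upper bounds. Sections C and D give the two constructions. Sections E and F complete the proofs of the theorems.

## A Persistent Betti numbers and the PWGK

Put $R_1=3R\sqrt d$. All cubes are axis-parallel.

**Lemma A.1.** *Let $X$ be an $R$-configuration and $Q$ a cube. Every generator of $X\cap Q$ has $e\le R_1$, and*
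$$
E_q(X\cap Q)=\iint_{0\le r<s<R_1}\beta_q^{r,s}(X\cap Q)\,\psi(r,s)\,dr\,ds,
$$
*where $\psi=-\partial_1\partial_2\varphi$ is Bochner integrable on this triangle.*

*Proof.* Let $Y=X\cap Q\ne\emptyset$. Every point of $\overline Q$ is within $R_1$ of $Y$. Indeed, either $Q$ has side less than $3R$, or the point lies in a closed subcube of side $3R$, whose interior contains an atom. So $\overline Q\subset Y_r$ for $r\ge R_1$. The nearest-point projection onto $\overline Q$ maps each ball centered in $Y$ into itself. Hence $Y_r$ deformation retracts onto $\overline Q$, which gives the first claim.

Since $p>1$, both $\varphi$ and $\partial_2\varphi$ vanish on the diagonal, and $\|\psi(r,s)\|\le C(1+(s-r)^{p-2})$ is integrable. Integrating twice gives $\varphi(b,e)=\iint_{b\le r<s<e}\psi$. Now sum over the generators. ∎

**Lemma A.2.** *Let $r\le s\le R_1$.*

*(a) Finite $1$-separated sets satisfy $|\beta_q^{r,s}(Y)-\beta_q^{r,s}(Y')|\le C\,|Y\triangle Y'|$.*

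*(b) Let $1\le L\le N$, and let $Q_i$ be the half-open cubes of the grid $L\mathbb Z^d$ contained in $\Lambda_N$. Then*
$$
\Bigl|\beta_q^{r,s}(X\cap\Lambda_N)-\sum_i\beta_q^{r,s}(X\cap Q_i)\Bigr|\le C\Bigl(\frac{N^d}{L}+LN^{d-1}\Bigr).
$$
*The last term can be omitted if $L$ divides $N$.*

*Proof.* For $Y\subset Y'$, the change in the persistent Betti number is at most the number of new $q$- and $(q+1)$-simplices in the Čech complex of radius $s$ [HST18, Lemma 2.11 and Remark 2.12]. Passing to reduced homology changes this by at most one. Each atom lies in at most $C$ simplices. Comparing both sets with $Y\cap Y'$ gives (a).

For (b), delete the atoms that lie outside $\bigcup Q_i$ or within $2R_1$ of the boundary of some $Q_i$. Their number satisfies the stated bound. The remaining pieces have disjoint $s$-neighborhoods, so their persistent Betti numbers add, up to one per piece when $q=0$. Apply (a) to the whole window and to each $Q_i$. ∎

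**Lemma A.3.** *For fixed $r\le s$ there is $f\in\mathcal H$ such that*
$$\beta_q^{r,s}(X\cap Q)=\langle f,E_q(X\cap Q)\rangle$$
*for every cube $Q$ and every $R$-configuration $X$ contained in a translate of $\mathbb Z^d$.*

*Proof.* Births and deaths are radii of smallest enclosing balls of subsets of $\mathbb Z^d$, and they are at most $R_1$. So all generators belong to one finite set $\mathcal P$. The Gaussian kernel is strictly positive definite and the weight is positive, so the vectors $\varphi(x)$, $x\in\mathcal P$, are linearly independent. Choose $f$ with $\langle f,\varphi(b,e)\rangle=\mathbf 1\{b\le r,\ s<e\}$ on $\mathcal P$. ∎

## B Upper bounds and proof of Proposition 4.1

Suppose a region $U$ can hold at most $K$ atoms. Then every bounded measurable function $F$ of $Y\cap U$ is a $K$-body function. Indeed, Möbius inversion gives the representation with
$$v(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(S')$$
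for $1$-separated $S\subset U$, and $v(S)=0$ otherwise.

Let $Y=X\cap\Lambda_N$. By Lemma A.1, it suffices to approximate $\beta_q^{r,s}(Y)$ uniformly in $r\le s\le R_1$ and then integrate against $\psi$. Since $\beta_q^{r,s}(Y)\le CN^d$, we may assume that $K$ is large.

**All degrees.** A cube of side $L=cK^{1/d}$ holds at most $K$ atoms. The sum in Lemma A.2(b) is therefore a $K$-body function. Letting $N\to\infty$ gives $e_q(K)\le CK^{-1/d}$.

**Degrees $0$ and $d-1$.** The number $\beta_0^{r,s}(Y)+1$ counts the components of $Y_s$. By Alexander duality, $\beta_{d-1}^{r,s}(Y)$ counts the bounded components of $\mathbb R^d\setminus Y_r$ that are not contained in $Y_s$. In either case, call the family of closed unit lattice cubes met by a counted component its *support*.

For a finite family $\mathcal S$ of such cubes, let $n_{\mathcal S}(Y)$ be the number of counted components with support $\mathcal S$. It is determined by the parts of $Y_r$ and $Y_s$ within distance $1$ of $\bigcup\mathcal S$. It thus depends only on the atoms in a region that holds at most $C|\mathcal S|$ of them. Hence $\sum_{|\mathcal S|\le cK}n_{\mathcal S}$ is a $K$-body function.

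Each unit cube meets boundedly many balls. Its intersection with $Y_s$, or with the complement of $Y_r$, is a semialgebraic set of bounded complexity, and so has at most $C$ components. All counted components lie within $R_1$ of $\overline{\Lambda_N}$. The sizes of their supports therefore sum to at most $CN^d$, and at most $CN^d/K$ components have been omitted. This gives $e_q(K)\le C/K$.

**Proof of Proposition 4.1.** We may assume $r\le R_1$. Degrees $0$ and $2$ were just treated, and homology vanishes in degrees above $2$. For degree $1$,
$$\beta_1^{r,r}=1+\beta_0^{r,r}+\beta_2^{r,r}-\chi(Y_r).$$
The Euler characteristic is an alternating count of Čech simplices, each with at most $C$ vertices. It is thus a $K$-body function for large $K$. Take expectations and let $N\to\infty$. ∎

## C Proof of Proposition 3.2

**Step 1: a link with linking matrix $T$.** Put $q'=d-1-q$, so that $1\le q,q'\le d-2$. All choices in this step are made $\mathbb Z^d$-periodically, that is, in the torus $\mathbb R^d/\mathbb Z^d$.

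For each index $i$, choose near its site an oriented round $q$-sphere $\alpha_i^0$ and an oriented round $q'$-sphere $\gamma_i$. Place all these spheres in pairwise disjoint small balls. For each ordered pair $(i,j)$ of neighbors, choose a tiny ball $O_{ij}$ centered on $\gamma_i$. These balls are pairwise disjoint and meet no other sphere.

Join $\alpha_j^0$ by a smooth arc to a point of $O_{ij}\setminus\gamma_i$. There are finitely many arcs in the torus, $d\ge3$, and the spheres have codimension at least two. By general position, the arcs can be taken embedded and disjoint, avoiding the other balls $O_{i'j'}$ and meeting the spheres only at their starting points. Push a thin finger of $\alpha_j^0$ along each of its arcs. This is an isotopy in the complement of $B=\bigcup_i\gamma_i$, so all linking numbers with the $\gamma_i$ remain zero.

Inside $O_{ij}$, take the connected sum of the fingertip with $|T_{ij}|$ disjoint meridian $q$-spheres of $\gamma_i$, oriented according to the sign of $T_{ij}$. Fix one smooth way of doing so for each value in $\Sigma$. We obtain disjoint spheres $\alpha_j$ with
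$$\operatorname{lk}(\alpha_j,\gamma_i)=T_{ij}\quad\text{for all }i,j.$$
Let $A=\bigcup_j\alpha_j$. Only finitely many local shapes occur up to translation. Hence there is $\tau\in(0,1)$, independent of $T$, such that all the spheres have reach greater than $\tau$ and mutual distances greater than $2\tau$.

**Step 2: the atoms.** Put $r=\sqrt d$, $g=4d$ and $s=g\sqrt d$. Dilate the link by a multiple $h$ of $g$ with $h\tau\ge10s$, keeping the notation. Define
$$
X(T)=\{z\in\mathbb Z^d\mid \operatorname{dist}(z,A)\le r\}\ \cup\ \{z\in g\mathbb Z^d\mid \operatorname{dist}(z,B)>s\}.
$$
We call the atoms of the first set *fine* and those of the second *coarse*. The coarse set is nonempty and $h\mathbb Z^d$-periodic, so $X(T)$ is an $R_0$-configuration with $R_0=h\sqrt d$. Properties 1 and 2 follow from the construction.

**Step 3: the persistent Betti number.** Let $A'$ and $B'$ be the unions of the spheres $\alpha_j$ and $\gamma_i$ whose sites lie in $\Lambda_N$. Choose a closed cube $Q$ of side $hN+O(1)$, with vertices in $g\mathbb Z^d$, that contains $\Lambda_{hN}$ and $(A'\cup B')_{10s}$. Define $Y$ like $X(T)$, but using $A',B'$ and keeping only the atoms in $Q$. It differs from $X(T)\cap\Lambda_{hN}$ in $O(N^{d-1})$ atoms. By Lemma A.2(a), it remains to show that $\beta_q^{r,s}(Y)=\operatorname{rank}T_N$.

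The $r$-balls around the fine atoms cover $A'$, and those around the coarse atoms are pairwise disjoint. Therefore $Y_r$ is the disjoint union of isolated balls and a set $Z$ with $A'\subset Z\subset A'_{4r}$.

Let $U=\{x\in Q\mid\operatorname{dist}(x,B')\ge2s\}$. Every point of $U$ is within $s/2$ of a coarse atom, and no atom is within $s$ of $B'$. Thus
$$
A'\subset Z\subset A'_{4r}\subset U\subset Y_s\subset\mathbb R^d\setminus B'.
$$
By the choice of $h$, the inclusions $A'\to A'_{4r}$ and $U\to\mathbb R^d\setminus B'$ are homotopy equivalences.

Since $q\ge1$, the first equivalence shows that $H_q(Y_r)$ and $H_q(A')$ have the same image in $H_q(Y_s)$. The dimension of this image lies between the ranks of $H_q(A')\to H_q(\mathbb R^d\setminus B')$ and $H_q(A')\to H_q(U)$. These ranks are equal by the second equivalence. By Alexander duality, the meridians of the $\gamma_i$ form a basis of $H_q(\mathbb R^d\setminus B')$. In this basis the map from $H_q(A')$ is the linking matrix $T_N$. ∎

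## D Proof of Proposition 3.3

### D.1 Circuits and codes

Let $\mathbb L$ be a field. Fix a finite set of *weights* in $\mathbb L$ that contains $0$ and $1$ and is closed under negation. Put $n=m^{d-1}$.

A *circuit of length $\ell$* is an acyclic weighted directed graph with three nodes at each site of $[m]^{d-1}\times[\ell]$. Its edges join nodes whose sites are at $\ell^\infty$-distance at most $1$. For each $i\in[m]^{d-1}$, it has an input node at $(i,1)$ and an output node at $(i,\ell)$. We call the last coordinate *time*.

The *transfer matrix* $P$ is the $n\times n$ matrix obtained by summing, over paths from an input to an output, the product of the edge weights. Stacking circuits in time multiplies their transfer matrices and adds their lengths.

Let $M$ be the weighted adjacency matrix, with columns indexed by the tails of edges. It is nilpotent, so $P=J_{\rm out}(I-M)^{-1}J_{\rm in}$, where $J_{\rm in}$ and $J_{\rm out}$ select the inputs and outputs. Taking a Schur complement gives
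$$
T=\begin{pmatrix}I-M&J_{\rm in}\\ J_{\rm out}&0\end{pmatrix},\qquad \operatorname{rank}T=3n\ell+\operatorname{rank}P. \tag{1}
$$
Place the extra columns at the input sites and the extra rows at the output sites. After padding with zeros, $T$ is a local matrix over $\mathbb L$ with four indices per site.

**Lemma D.1.** *Let $H$ be a sum of $k$ matrices of size $m\times m$ whose entries are weights. Applying $H$ along one coordinate of $[m]^{d-1}$ is the transfer matrix of a circuit of length $km$.*

*Proof.* Treat each line in that coordinate direction separately. Call the three nodes at a site *data*, *side* and *sum*. Data nodes and sum nodes are joined to their successors in time with weight $1$. The first data nodes are the inputs, and the last sum nodes are the outputs.

Allot one time step to each row of each summand. Suppose the row is $(H'_{ij})_j$. At that time, join data node $j$ to side node $j$ with weight $H'_{ij}$. Join consecutive side nodes in the direction of position $i$, and join side node $i$ to sum node $i$, all with weight $1$. This step adds $H'_{ij}$ to the $(i,j)$ entry of the transfer matrix. ∎

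Now suppose that $V,W\subset\mathbb L^n$ are subspaces such that the coordinatewise product of any two vectors of $V$ lies in $W$. Let $G$ be an $n\times n$ matrix with column space $V$, and put
$$P(y)=G^{\mathsf T}\operatorname{diag}(y)\,G .$$
Each entry is the scalar product of $y$ with a vector of $W$. Hence $P(y)=0$ for $y\in W^\perp$.

Choose $\dim V$ linearly independent rows of $G$, forming a matrix $G_*$, and let $y^*$ be the indicator vector of these rows. Then $P(y^*)=G_*^{\mathsf T}G_*$ is a surjection followed by an injection. Therefore
$$
\operatorname{rank}P(y)=\begin{cases}0,& y\in W^\perp,\\ \dim V,& y\in ty^*+W^\perp,\ t\ne0.\end{cases} \tag{2}
$$

### D.2 Positive characteristic

We use the following theorem of Garcia and Stichtenoth [GS96]. For every prime power $\theta$ and every $j\ge1$, there is a function field over $\mathbb F_{\theta^2}$ with genus at most $\theta^j$ and at least $(\theta-1)\theta^j$ rational places.

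Fix a power $\theta\ge7$ of the characteristic. Let $\mathbb L=\mathbb F_{\theta^2}$, with every element allowed as a weight, and let $m=5\theta^j$. Choose $m$ rational places and one further rational place $P_\infty$. Let $V_0,W_0\subset\mathbb L^m$ be the evaluations, at the $m$ places, of the Riemann–Roch spaces of $2\theta^jP_\infty$ and $4\theta^jP_\infty$.

Products of vectors in $V_0$ lie in $W_0$. A nonzero function in the larger space has at most $4\theta^j$ zeros. So evaluation is injective, and every nonzero vector of $W_0$ has at least $m/5$ nonzero coordinates. Riemann's inequality gives $\dim V_0\ge m/5$.

Take $V=V_0^{\otimes(d-1)}$, $W=W_0^{\otimes(d-1)}$ and $G=G_0^{\otimes(d-1)}$, where $G_0$ is a square matrix with column space $V_0$. Then $\dim V$ and the minimum Hamming weight of $W$ are both at least $(m/5)^{d-1}$. By Lemma D.1, $G$ and $G^{\mathsf T}$ have circuits of length $(d-1)m$.

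Given $z=(z_{it})\in\mathbb L^{n\times m}$, put $y_i(z)=\sum_tz_{it}$. The matrix $\operatorname{diag}(y(z))$ has a circuit of length $m$: keep the data and sum paths, and join the data node at $(i,t)$ to the sum node there with weight $z_{it}$. Stacking gives a circuit of length $(2d-1)m$ for $P(y(z))$. Let $T(z)$ be its matrix (1). Each entry of $T(z)$ depends on at most one coordinate of $z$.

For $\iota\in\{0,1\}$, choose $z^\iota$ uniformly subject to $y(z^\iota)\in\iota y^*+W^\perp$. By (1) and (2), the ranks of $T(z^0)$ and $T(z^1)$ are nonrandom and differ by $\dim V$.

Both $z^\iota$ are uniform on cosets of the code $\{z\mid y(z)\in W^\perp\}$. Its dual is $\{w\otimes\mathbf 1\mid w\in W\}$, which has minimum weight at least $m(m/5)^{d-1}$. The code therefore projects onto any smaller set of coordinates, and those coordinates are uniform under both laws.

Finally, replace each entry by the matrix of multiplication by it over the prime field, and represent prime field elements by integers. This multiplies the rank and the number of indices per site by the degree of $\mathbb L$. Rank is unchanged on extending the prime field to $\mathbb F$. This proves (a). ∎

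### D.3 Characteristic zero

There is no uniform distribution on a coset over $\mathbb Q$, so a different argument is needed. Take $\mathbb L=\mathbb Q$, with weights $0,\pm1,\pm2$.

Fix a multiple $a$ of $4$, and let $C_a$ denote constants depending on $a$ and $d$. Let $V_0,W_0\subset\mathbb Q^a$ be the value vectors on $[a]$ of the polynomials of degree less than $a/4$ and less than $a/2$, respectively. For $m=a^j$, put $u=j(d-1)$, and use base-$a$ digits to identify $[m]^{d-1}$ with $[a]^u$. Thus $n=a^u$.

Take $V=V_0^{\otimes u}$, $W=W_0^{\otimes u}$ and $G=G_0^{\otimes u}$, where $G_0$ is a square integer matrix with column space $V_0$. Call $S\subset[a]^u$ *small* if $|S|<(a/2)^u$, and put
$$\rho(y)=\operatorname{rank}P(y)/\dim V\in[0,1].$$

Let $\Pi_0$ be the orthogonal projection onto $W_0$. By Lagrange interpolation, each unit vector of $\mathbb Q^a$ is congruent modulo $W_0^\perp$ to a vector supported on any prescribed $a/2$ coordinates. Let $\delta$ be a common denominator of these finitely many vectors and of $\Pi_0$.

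**Lemma D.2.** *For every small $S$ and every $y\in\mathbb Z^n$, there is $y'\in\mathbb Z^n$ that vanishes on $S$ and satisfies $\delta^uy-y'\in W^\perp$ and $\|y'\|_1\le C_a^u\|y\|_1$.*

*Proof.* We use induction on $u\ge0$. For $u=0$, the set $S$ is empty. For the step, slice $[a]^u$ according to its first coordinate. Call a slice *light* if it contains fewer than $(a/2)^{u-1}$ points of $S$. At least $a/2$ slices are light.

Interpolation along the first coordinate replaces $\delta y$ by an integer vector supported on the light slices, of norm at most $C_a\|y\|_1$. The difference lies in $W_0^\perp\otimes\mathbb Q^{a^{u-1}}\subset W^\perp$. Now apply the induction hypothesis in each light slice. The resulting differences lie in $\mathbb Q^a\otimes(W_0^{\otimes(u-1)})^\perp\subset W^\perp$. ∎

**Lemma D.3.** *There is $J\le C_a\log m$ with the following property. With $\Omega=\mathbb Z\cap(-2^{J-1},2^{J-1}]$, there are two probability distributions on $\Omega^n$ that have the same marginal on every small set, and under which the means of $\rho$ differ by at least $1/4$.*

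*Proof.* By Lemma D.2, for each small $S$ there is an integer vector $v^S\in W^\perp$ that equals $\delta^uy^*$ on $S$ and has Euclidean norm at most $\Gamma=n^{C_a}$. The integer matrix $U=\delta^u(I-\Pi_0^{\otimes u})$ has image $W^\perp$, and $Uv^S=\delta^uv^S$.

Put $D=2n+10$, $t_0=100D^2$ and $\lambda=2t_0\Gamma$. Let $\zeta\in\mathbb Z^n$ be random with probabilities $Z^{-1}\exp(-\|\zeta\|^2/2\lambda^2)$, where $Z$ is the normalizing constant. For $t\in\mathbb Z$, define
$$y^{(t)}=t\,\delta^{2u}y^*+U\zeta .$$
By (2), $\rho(y^{(0)})=0$ and $\rho(y^{(1)})=1$. Both vectors have mean norm at most $n^{C_a}$. We can therefore choose $J\le C_a\log m$ so that each lies in $\Omega^n$ with probability at least $7/8$. Let $\pi:\mathbb Z^n\to\Omega^n$ replace every coordinate outside $\Omega$ by $0$.

Let $\mathcal J$ be the span of the real functions on $\Omega^n$ that depend only on a small set of coordinates. We claim that $\rho$ is at uniform distance more than $1/8$ from $\mathcal J$. Given the claim, finite-dimensional duality yields a signed measure $\xi$ of total variation $1$ that annihilates $\mathcal J$ and has $\int\rho\,d\xi>1/8$. Since $\mathcal J$ contains the constants, $2\xi_+$ and $2\xi_-$ are the required distributions.

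To prove the claim, suppose that $F\in\mathcal J$ and $\|F-\rho\|_\infty\le1/8$. The function $f(t)=\mathbb E\,F(\pi y^{(t)})$ satisfies
$$
f(0)\le\tfrac14,\qquad f(1)\ge\tfrac34,\qquad |f(t)|\le2\quad(t\in\mathbb Z). \tag{3}
$$
Write $F=\sum_SF_S$, where $F_S(y)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(y\mathbf 1_{S'})$. The function $F_S$ depends only on the coordinates in $S$, and it vanishes unless $S$ is small. Moreover $\sum_S\|F_S\|_\infty\le2\cdot3^n$.

On a small set $S$ we have $y^{(t)}=U(\zeta+tv^S)$. Changing the summation variable gives
$$
f(t)=\sum_{S\ \rm small}\frac1Z\sum_{x\in\mathbb Z^n}F_S(\pi Ux)\exp\Bigl(-\frac1{2\lambda^2}\sum_i(x_i-tv_i^S)^2\Bigr).
$$
The right side is an entire function of $t$, real on the real axis. By Poisson summation, $\sum_x\exp(-\|x-x_0\|^2/2\lambda^2)\le Z$ for every $x_0\in\mathbb R^n$. Hence, for complex $|t|\le2t_0$,
$$|f(t)|\le2\cdot3^n\exp(\Gamma^2|t|^2/2\lambda^2)\le4\cdot3^n .$$

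Let $f_D$ be the Taylor polynomial of $f$ of degree $D$ at $0$. By Cauchy's estimates, $|f-f_D|\le4\cdot3^n2^{-D}\le2^{-8}$ on $[0,t_0]$. So $|f_D|\le3$ at the integers of this interval. If $\mu$ is the maximum of $|f_D'|$ on the interval, then $|f_D|\le3+\mu/2$ throughout it. Markov's inequality for polynomials gives
$$\mu\le\frac{2D^2}{t_0}\Bigl(3+\frac\mu2\Bigr)=\frac1{50}\Bigl(3+\frac\mu2\Bigr).$$
Thus $\mu<0.07$ and $|f(1)-f(0)|<0.1$, which contradicts (3). ∎

*Proof of Proposition 3.3(b).* The matrix $G$ is a product of $u$ matrices. Each acts along one coordinate of $[m]^{d-1}$ and has integer entries bounded by $C_a$. By Lemma D.1, $G$ and $G^{\mathsf T}$ have circuits of length at most $C_am\log m$.

Draw $y$ from either distribution of Lemma D.3. Write, uniquely,
$$2y_i=1+\sum_{l=0}^{J-1}2^l\omega_{il},\qquad \omega_{il}=\pm1.$$
Independently for each $(i,l)$, choose a string of $m$ signs $z_{il1},\dots,z_{ilm}$ uniformly subject to having product $\omega_{il}$.

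The matrix $\operatorname{diag}(2y)$ has a circuit consisting of $J$ periods of length $m$. The data path has an edge of weight $2$ between consecutive periods. During period $l$, a path leaves the data path, runs through the side nodes with weights $z_{il1},\dots,z_{ilm}$, and enters the sum path. One extra edge at the start supplies the term $1$.

Stack this circuit between those for $G$ and $G^{\mathsf T}$, and form the matrix (1). It occupies at most $C_am^d\log m$ sites. The two expected ranks differ by at least $\frac14\dim V=\frac14\,4^{-u}m^{d-1}$.

Consider fewer than $m(a/2)^u=2^{-u}m^d$ of the signs $z_{ilt}$. They include a complete string only for a small set of indices $i$. The signs observed in incomplete strings are uniform, and independent of $y$ and of the other strings. So the joint law is the same in both cases.

Finally, $4^u=m^{(d-1)\log4/\log a}$, which is at most $m^\eta$ for large $a$. The weights and the number of indices per site do not depend on $a$. ∎

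## E Proof of Theorem 3.1

The upper bounds were proved in Section B. Let $R_0$ be the largest of the radii required by the constructions below.

**Degrees $1\le q\le d-2$.** Tile $\mathbb Z^d$ by translates of the box in Proposition 3.3. Put an independent copy of $T^\iota$ on each tile, obtaining a block diagonal local matrix $\mathbf T^\iota$. Let $\mathcal X^\iota$ be $X(\mathbf T^\iota)$ translated by an independent vector, uniform in the box dilated by $h$. By property 1 of Proposition 3.2, this is a material. It is ergodic, being a factor of the suspension of an independent, identically distributed field.

By property 2, the event that $K$ given lattice points are all occupied depends on at most $CK$ entries. The tiles are independent. Hence, in positive characteristic, $\mathcal X^0$ and $\mathcal X^1$ are $K$-equivalent whenever $K\le cm^d$.

For fixed $m$, the random translation and the incomplete tiles affect only $O(N^{d-1})$ atoms and indices in a window of side $N$. So property 3 and Lemma A.2(a) give
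$$
\hat\beta_q^{r,s}(\mathcal X^\iota)=\frac{\mathbb E\operatorname{rank}T^\iota}{h^d\cdot\#\{\text{sites of the box}\}} .
$$
These two numbers differ by at least $c/m$. The vector $f$ of Lemma A.3 does not depend on $m$, so
$$\|\hat E_q(\mathcal X^0)-\hat E_q(\mathcal X^1)\|\ge c/m .$$
The least $m$ in the progression with $K\le cm^d$ is at most $CK^{1/d}$. This proves (b).

In characteristic zero, the same argument gives a distance of at least $cm^{-1-2\eta}$ whenever $K\le cm^{d-\eta}$. The exponent $(1+2\eta)/(d-\eta)$ tends to $1/d$ as $\eta\to0$, and $R_0$ does not depend on $\eta$. This proves (c).

**Degrees $0$ and $d-1$.** Take a row of $m+2$ unit cells, and run four smooth strands through the $m$ middle cells. In the $i$-th of these cells, the second and third strands exchange places if a bit $z_i$ equals $1$, and go straight otherwise. They need not touch, since $d\ge3$. In each end cell, join the first strand to the second and the third to the fourth. The result is two circles if $\sum z_i$ is even, and one circle if it is odd.

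Tile space by such rows. For $\iota\in\{0,1\}$, choose the bits of each row independently of the other rows, uniformly subject to having parity $\iota$. Any $m-1$ bits then have the same joint law in both cases.

Put $r=\sqrt d$. Dilate by an integer $h$, independent of $m$, so that the reach of each circle, the distances between circles, and the distances from circles to the boundaries of the rows all exceed $20r$. Let $B$ be the union of the circles.

For $q=0$, take
$$X=\{z\in\mathbb Z^d\mid\operatorname{dist}(z,B)\le r\}\cup h\mathbb Z^d .$$
Then $X_r$ has one component for each circle and one for each point of $h\mathbb Z^d$.

For $q=d-1$, take $X=\{z\in\mathbb Z^d\mid\operatorname{dist}(z,B)>4r\}$. Let $Q$ be a closed cube made of whole rows, and put $Y=X\cap Q$ and $B'=B\cap Q$. Every point of $Q$ at distance at least $5r$ from $B'$ is within $r/2$ of $Y$. A point at distance at least $2r$ from $B'$ reaches such a point by moving at most $3r$ along a normal. Hence
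$$
B'\subset Q\setminus Y_{4r}\subset B'_{2r}\subset Q\setminus Y_r\subset B'_{5r}.
$$
A point outside $Q\cup Y_r$ can move to infinity, directly away from $Q$, without meeting $Y_r$. So the bounded components of $\mathbb R^d\setminus Y_r$ not contained in $Y_{4r}$ correspond to the circles of $B'$. Thus $\beta_{d-1}^{r,4r}(Y)$ counts these circles.

In both degrees, $X$ contains $h\mathbb Z^d$, and the occupation of a lattice point depends on at most $C$ bits. After a uniform random translation, we obtain ergodic materials that are $K$-equivalent for $K\le c(m-1)$. One of their persistent Betti densities differs by $h^{-d}/(m+2)$. Lemma A.3 now gives (a). ∎

## F Proof of Theorem 3.4

**Upper bound.** Let $L=2^J$, and consider the dyadic subcubes of the $L$-cubes of Lemma A.2(b). For a unit cube $Q$, put $Z_0(Q)=E_q(X\cap Q)$. For a cube $Q$ of side $2^j$ with $1\le j\le J$, put
$$
Z_j(Q)=2^{-jd}\Bigl(E_q(X\cap Q)-\sum_{Q'}E_q(X\cap Q')\Bigr),
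$$
where $Q'$ runs over the $2^d$ children of $Q$. Lemmas A.1 and A.2 give $\|Z_j(Q)\|\le C2^{-j}$.

The sum over $j$ of the averages of $Z_j$ telescopes to the average of $L^{-d}E_q(X\cap Q)$ over the $L$-cubes. For large $N$, this is within $C/L$ of the target.

Estimate the average of $Z_j$ from $n_j=\lceil2^{5(J-j)/2}\rceil$ independent uniformly chosen cubes. The total mean square error is at most
$$C\sum_j4^{-j}/n_j\le CL^{-2}.$$
Since $d\ge3$, the number of queries is $\sum_jn_j2^{jd}\le CL^d$. Take $L$ of order $1/\varepsilon$ with a sufficiently large constant, and apply Chebyshev's inequality.

**Lower bound.** Use the inputs $X(\mathbf T^0)$ and $X(\mathbf T^1)$ of Section E, without the random translation. The ranks of the blocks are nonrandom. By Proposition 3.2 and Lemma A.3, for large $N$, the target vector of every input of the first kind is at distance at least $c/m$ from that of every input of the second kind. Choose $m$ of order $1/\varepsilon$ with $c/m>2\varepsilon$. Then no output is correct for inputs of both kinds.

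Consider an algorithm that makes at most $c'm^d$ queries, and fix its random choices. Each possible sequence of queries and answers is an event depending on a fixed set of at most $Cc'm^d$ matrix entries. For small $c'$, it has the same probability under both input laws. The output therefore has the same law in both cases, and it cannot be correct with probability at least $2/3$ in both. ∎
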